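# SEQUENTIAL AND BATCH CORRECTION OF PARTIALLY-CORRUPTED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hypercircle inequality for partially-corrupted data gives the best estimate of a linear functional when it is prescribed which data are accurate. Suppose that, after seeing the data, we may correct $k$ of the corrupted values by measuring them exactly. We ask how much is gained by choosing the corrections one after another rather than in one batch. For Euclidean data error, the gain is at most $\sqrt2$, and this constant is sharp for every $k\ge2$. Against a batch that is $N$ times larger, the largest gain is $1+\Theta(1/N)$. For the $l^p$ norm with $1<p<\infty$, we find the largest gain up to an additive $3/2$. For the $l^1$ and $l^\infty$ norms, it is exactly $2^{k-1}$.

*2020 Mathematics Subject Classification.* Primary 41A65; Secondary 46E22, 65Y20.

*Key words and phrases.* Hypercircle inequality, optimal recovery, adaption, analytic center.

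## 1. Introduction

A function often has to be learned from many inexpensive, inaccurate observations and a few expensive, accurate ones. The hypercircle inequality and its extensions tell us how to use such data once they are collected. In this paper we study an earlier decision, namely which of the inaccurate observations should be made accurate.

Let $H$ be a real Hilbert space, let $\mathbb N_n=\{1,\dots,n\}$, and let $\{x_j:j\in\mathbb N_n\}$ be linearly independent vectors with span $M$. For $A\subseteq\mathbb N_n$ we write
$$Q_Ax=(\langle x,x_j\rangle:j\in A),\qquad Q=Q_{\mathbb N_n}.$$
For $d\in\mathbb R^n$, let $x(d)\in M$ be the solution of $Qx=d$ of least norm. The classical hypercircle inequality [4] reads as follows.

*If $\|x\|\le1$, $Qx=d$ and $x_0\in H$, then*
$$|\langle x,x_0\rangle-\langle x(d),x_0\rangle|\le\operatorname{dist}(x_0,M)\sqrt{1-\|x(d)\|^2}.$$

Khompurngson and Micchelli [6] extended this inequality to inaccurate data. Khompurngson and Novaprateep [7] then divided $\mathbb N_n$ into a set $I$ of accurate data and a set $J\ne\emptyset$ of corrupted data. Given a norm $|\cdot|$ on $\mathbb R^J$ and $\varepsilon>0$, their *partial hyperellipse* is
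$$\mathcal H=\{x\in H:\|x\|\le1,\ Q_Ix=d_I,\ |Q_Jx-d_J|\le\varepsilon\}.$$
It is convex and weakly compact. The values of $\langle x,x_0\rangle$ on $\mathcal H$ fill the *uncertainty interval*, whose midpoint is the best estimate. By a *problem* we mean a choice of all these objects, including $x_0$, for which $\mathcal H$ has more than one point.

To *correct* the data in $A\subseteq J$ is to learn $Q_Ax$ exactly, so that $A$ joins the accurate set. The uncertainty interval then has length
$$w_A(x)=\max\{\langle x'-x'',x_0\rangle:x',x''\in\mathcal H,\ Q_Ax'=Q_Ax''=Q_Ax\},$$
which is twice the worst error of the midpoint. A *sequential rule* chooses $k$ indices in $J$, each depending on the values revealed so far. Repetitions are allowed, and we write $A(x)$ for the set chosen. Define
$$B_k=\min_{|A|\le k}\ \sup_{x\in\mathcal H}w_A(x),\qquad S_k=\inf_{\text{rules}}\ \sup_{x\in\mathcal H}w_{A(x)}(x),\qquad C_k=\sup_{x\in\mathcal H}\ \min_{|A|\le k}w_A(x).$$
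These are the lengths guaranteed by a batch, by a sequential rule, and by a clairvoyant who knows $x$ when choosing $A$. All three choices may depend on $d$, and $C_k\le S_k\le B_k$.

Let $\Gamma_p(k,k')$ be the least constant such that
$$B_{k'}\le\Gamma_p(k,k')\,S_k$$
for all problems whose data error is measured with the $l^p$ norm $|\cdot|_p$. We shall prove that
$$\Gamma_2(k,k)=\sqrt2\quad(k\ge2),\qquad 1+\frac1{2N+1}\le\sup_k\Gamma_2(k,Nk)\le1+\frac{34}N\quad(N\in\mathbb N),\tag{1.1}$$
whereas $\Gamma_1(k,k)=\Gamma_\infty(k,k)=2^{k-1}$. For $1<p<\infty$ the number $\sup_k\Gamma_p(k,k)$ is finite. It is asymptotic to $p^*/\log p^*$ as $p^*=\max\{p,p/(p-1)\}\to\infty$.

By a theorem of Bakhvalov [2], adaption does not help in estimating a linear functional on a symmetric convex set. Thus $B_k=S_k$ when $d=0$. Since $d=0$ is the least favorable data vector, our question is invisible in the worst case over $d$. That is the setting in which Foucart and Liao [5] treat mixed accurate and inaccurate data.

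For observed data, $\mathcal H$ is usually not symmetric. Novak [10, 11] showed that adaption can help greatly on nonsymmetric convex sets, and our bisection examples are in the spirit of his. General upper bounds are due to Novak [12] and to Krieg, Novak and Ullrich [8, 9], the latest being of order $k$. These bounds allow arbitrary linear measurements, or point values for uniform approximation. They do not apply here, because $\langle x,x_0\rangle$ cannot be measured directly.

Our upper bounds use Sonnevend's analytic center [14]. It was applied to bounded-error estimation in [1], and its approximate symmetry is studied in [3]. We also use Maurey's sampling argument [13]. By itself that argument gives an excess of order $N^{-1/2}$, and a further estimate is needed to reach the correct order $N^{-1}$.

Section 2 contains the facts that hold for every error norm. Section 3 treats the $l^p$ norms and gives the construction behind all our lower bounds. The main result (1.1) is Theorem 4.3 in Section 4, and Section 5 is a conclusion.

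## 2. Correction of partially-corrupted data

In this section the norm on $\mathbb R^J$ is arbitrary. We begin with a bound that depends only on the number of corrections.

**Theorem 2.1.** *For every problem and every $k\ge1$, we have $B_k\le2^{k-1}S_k$.*

*Proof.* Fix a sequential rule and put $K_0=\mathcal H$. Suppose that the rule selects the same indices $j_1,\dots,j_i$ for all $x\in K_{i-1}$. If $i<k$, let $K_i$ consist of those $x\in K_{i-1}$ for which $\langle x,x_{j_i}\rangle$ is the midpoint of its range on $K_{i-1}$. This defines nonempty, convex, weakly compact sets $K_i$. It also defines a set $A=\{j_1,\dots,j_k\}$ such that $A(x)=A$ on $K_{k-1}$.

Let $x,x'\in K_{i-1}$ satisfy $Q_Ax=Q_Ax'$. An interval is symmetric about its midpoint, so there is $z\in K_{i-1}$ with $(x+z)/2\in K_i$. Then $(x'+z)/2\in K_i$ as well, and the difference of these two points is $(x-x')/2$. Applying this step $k-1$ times gives $\sup_xw_A(x)\le2^{k-1}\sup_xw_{A(x)}(x)$. $\square$

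In contrast, a random batch is on average as good as the clairvoyant choice.

**Lemma 2.2.** *There is a probability vector $(\pi_A)$, indexed by the sets $A\subseteq J$ with $|A|\le k$, such that $\sum_A\pi_Aw_A(x)\le C_k$ for all $x\in\mathcal H$.*

*Proof.* Since $\mathcal H$ is convex, each $w_A$ is concave. Hence the set of vectors $(u_A)$ for which some $x\in\mathcal H$ satisfies $u_A\le w_A(x)$ for all $A$ is convex. It does not meet the open orthant $\{u:u_A>C_k\text{ for all }A\}$. A separating functional has nonnegative coefficients, and normalizing them gives $\pi$. $\square$

To remove the dependence on $k$, we look for a point through which all chords are long.

**Lemma 2.3.** *Let $c\in\mathcal H$ and $\gamma\ge1$. Suppose that for all $x,x'\in\mathcal H$ some translate of the segment $\gamma^{-1}[x,x']$ contains $c$ and lies in $\mathcal H$. Then $w_A(x)\le\gamma w_A(c)$ for all $A$ and $x$. Consequently, $B_k\le\gamma C_k$.*

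*Proof.* If $Q_Ax=Q_Ax'$, then $Q_A$ equals $Q_Ac$ on the translated segment. Thus $\langle x-x',x_0\rangle\le\gamma w_A(c)$. For the last assertion, choose $A$ to minimize $w_A(c)$ subject to $|A|\le k$. $\square$

## 3. Correction for data error measured with the $l^p$ norm

In this section we first describe $\mathcal H$ as seen from a weighted analytic center. For $1<p<\infty$ put
$$g_1(x)=1-\|x\|^2,\qquad g_2(x)=\varepsilon^p-|Q_Jx-d_J|_p^p,\qquad \Delta_p(t)=|1+t|^p-1-pt.$$
The function $\Delta_p$ is strictly convex and has its minimum $0$ at $t=0$. We measure its asymmetry by
$$s_p=\min\{s\ge1:\Delta_p(-t/s)\le\Delta_p(t)\text{ for all }t\in\mathbb R\}.$$

**Lemma 3.1.** *The number $s_p$ is finite, and $s_p=s_q$ when $1/p+1/q=1$. Moreover, $s_p\sim2p/\log p$ as $p\to\infty$.*

*Proof.* The ratio $\Delta_p(-t)/\Delta_p(t)$ is continuous for $t\neq0$ and tends to $1$ at $0$ and $\pm\infty$. So it is bounded by some $s\ge1$, and convexity gives $\Delta_p(-t/s)\le\Delta_p(-t)/s\le\Delta_p(t)$.

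The Legendre transform of $\Delta_p/p$ is $\Delta_q/q$. Hence the inequality defining $s_p$ is equivalent to $\Delta_q(u)\le\Delta_q(-su)$ for all $u$. This proves $s_p=s_q$.

Taking $t=-2$ gives $(1+2/s_p)^p\le1+4p$, so $s_p\ge(2-o(1))p/\log p$. Conversely, fix $T>2$ and put $\rho=\log p/(Tp)$. It suffices to prove $\Delta_p(-\rho t)\le\Delta_p(t)$ for all $t$ when $p$ is large. For $t\ge0$ this follows from $\Delta_p''(-u)\le\Delta_p''(u)$ for $u\ge0$. For $t=-r<0$ there are three cases.

If $r\le2/p$, we use that $\Delta_p''$ varies by a factor of at most $e^4$ on $[-2/p,2/p]$. This gives $\Delta_p(\rho r)\le e^4\rho^2\Delta_p(-r)\le\Delta_p(-r)$.

If $2/p\le r\le T$, then
$$\Delta_p(\rho r)\le\frac rT\Delta_p(\rho T)\le\frac rTe^{p\rho T}=\frac{pr}T\le pr-1\le\Delta_p(-r).$$

If $r\ge T$ and $\rho\le1-2/T$, then $\Delta_p(\rho r)\le(1+\rho r)^p\le(r-1)^p\le\Delta_p(-r)$. $\square$

**Lemma 3.2.** *Let $1<p<\infty$ and $\theta_1,\theta_2>0$. The function $g_1^{\theta_1}g_2^{\theta_2}$ attains a positive maximum over $\mathcal H$ at a point $c\in M$. With $V=\ker Q_I$, we have*
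$$\mathcal H-c=\{h\in V:\Lambda(h)+D_1(h)\le\theta_1,\ -\Lambda(h)+D_2(h)\le\theta_2\}.\tag{3.1}$$
*Here $\Lambda$ is a continuous linear functional, $D_1(h)$ is a positive multiple of $\|h\|^2$, and $D_2\ge0$ is convex with $D_2(0)=0$ and $D_2(-h/s_p)\le D_2(h)$. For $p=2$, $D_2(h)$ is a positive multiple of $|Q_Jh|_2^2$.*

*Proof.* At the midpoint of two distinct points of $\mathcal H$ we have $g_1>0$. Moving it slightly toward $x(d)$ makes $g_2$ positive as well. Orthogonal projection onto $M$ preserves $Q$ and does not increase the norm. So the maximum is positive and is attained in the compact set $\mathcal H\cap M$.

For $h\in V$ put $F_i(h)=-\theta_ig_i(c+h)/g_i(c)$. Then $F_i(0)=-\theta_i$, and maximality gives $F_1'(0)+F_2'(0)=0$. We obtain (3.1) with $\Lambda=F_1'(0)$ and $D_i(h)=F_i(h)-F_i(0)-F_i'(0)h$.

Finally, let $e=Qc-d$. Up to a positive factor, $D_2(h)$ is a sum over $j\in J$ whose terms are $|e_j|^p\Delta_p(\langle h,x_j\rangle/e_j)$ if $e_j\ne0$, and $|\langle h,x_j\rangle|^p$ if $e_j=0$. The stated properties follow. $\square$

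For the lower bounds we need problems in which a correction is useless unless certain earlier corrections have also been made. Let $1\le p\le\infty$. A *model* is a compact set with nonempty interior of the form
$$K=\{y=(e,u)\in\mathbb R^r\times\mathbb R^{r'}:|e-e^0|_p\le\varepsilon\}\cap E,$$
where $r'\ge0$ and $E$ is a solid ellipsoid or a closed half-space.

A *tree of height $k$* is a rooted tree in which every path from the root to a leaf, called a *complete path*, has $k$ nodes. Every inner node $\nu$ has one child or two ordered children, and carries a linear functional $\lambda_\nu(y)$. Every leaf $\sigma$ carries a linear functional $\phi_\sigma(y)$. We say that $y$ *leads to* $\sigma$ if, at each branching node $\nu$ on the path to $\sigma$, we have $\lambda_\nu(y)\le0$ when the path takes the first child and $\lambda_\nu(y)\ge0$ when it takes the second. The parent of $\nu$ is denoted by $\nu^-$, and the parent of the root is an extra symbol $*$.

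Let $A$ be a set consisting of nodes and of indices from $\mathbb N_r$. A *witness* for $A$ is a vector $v\in K-K$ together with real numbers $t_*$ and $t_\nu$ such that

- $\lambda_\nu(v)=0$ for all inner nodes, and $t_\sigma=\phi_\sigma(v)$ for all leaves;
- $v_j=0$ for all $j\in A\cap\mathbb N_r$, and $t_\nu=t_{\nu^-}$ for all nodes $\nu\in A$.

Its *size* is $t_*$. A set containing no complete path has witnesses of every size: take $v=0$, put $t_\nu=t_*$ if the whole path from the root to $\nu$ lies in $A$, and put $t_\nu=0$ otherwise. So only sets containing a complete path need to be checked below.

**Lemma 3.3.** *Let a model $K$, a tree of height $k$, and $\alpha,\beta>0$ be given. Suppose that $|\phi_\sigma(y)|\le\alpha$ whenever $y\in K$ leads to $\sigma$. Suppose also that every $A$ with $|A|\le k'$ has a witness of size at least $\beta$. Then $\Gamma_p(k,k')\ge\beta/(2\alpha)$.*

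*Proof.* Fix $0<\tau<1$ and contract $K$ by the factor $\tau$ toward an interior point. This shows that each of the finitely many sets $A$ has a witness of size at least $\tau\beta$ with $v=y_A-y_A'$, where $y_A,y_A'$ are interior to $K$. If $E$ is a half-space, replace it by a ball inside it that contains all these points in its interior. This only shrinks $K$. We may therefore write $E=\{y:\|y-y^0\|_E\le1\}$ for an inner product norm $\|\cdot\|_E$.

Let $H$ consist of the vectors $x=(y-y^0,\gamma)$, where $\gamma$ has one coordinate for $*$ and one for each node, with $\|x\|^2=\|y-y^0\|_E^2+|\gamma|_2^2$. For $R\ge1$ define affine functions on $H$ by
$$G_*=R\gamma_*,\qquad G_\nu=R\gamma_\nu\ \ (\nu\text{ inner}),\qquad G_\sigma=\phi_\sigma(y)+\gamma_\sigma/R\ \ (\sigma\text{ a leaf}).$$
For a leaf $\sigma$, let $\lambda_\sigma$ be minus the sum of the $\lambda_\nu$ over the inner nodes on its path. For every node put
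$$f_\nu=G_{\nu^-}-G_\nu+R^2\lambda_\nu(y).$$
Take $I=\emptyset$, let $J$ consist of $\mathbb N_r$ and the nodes, and define a problem by
$$\langle x,x_j\rangle-d_j=e_j-e_j^0,\qquad\langle x,x_\nu\rangle-d_\nu=R^{-3}f_\nu(x),\qquad\langle x,x_0\rangle=G_*(x).$$
The data vectors are linearly independent. Indeed, in a linear relation, the coordinate $\gamma_\nu$ of a deepest node with nonzero coefficient could not cancel. Also, $x\in\mathcal H$ implies $y\in K$ and $|\gamma|_2\le1$.

Given a batch $A$ with $|A|\le k'$, put $x=(y_A-y^0,\gamma)$ and $x'=(y_A'-y^0,0)$. Here $\gamma_\nu=t_\nu/R$ at $*$ and at the inner nodes, and $\gamma_\sigma=0$ at the leaves. Then $G_\nu(x)-G_\nu(x')=t_\nu$ for all $\nu$. Hence $Q_Ax=Q_Ax'$ and $\langle x-x',x_0\rangle\ge\tau\beta$. As $R\to\infty$, we have $\gamma\to0$, and $R^{-3}f_\nu\to0$ at both points. Since $y_A,y_A'$ are interior to $K$, both points lie in $\mathcal H$ for large $R$. Thus $B_{k'}\ge\tau\beta$.

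Now consider the sequential rule that corrects the nodes along a complete path, taking the first child of a branching node $\nu$ exactly when $f_\nu(x)\le0$. At inner nodes we have $|R^{-2}f_\nu-\lambda_\nu(y)|\le2/R$ on $\mathcal H$. By compactness of $K$, whenever the rule ends at $\sigma$ we have $|\phi_\sigma(y)|\le\alpha+o(1)$, uniformly as $R\to\infty$. The revealed values $f_\nu(x)$ add up to
$$\langle x,x_0\rangle-\phi_\sigma(y)-\gamma_\sigma/R.$$
Therefore $S_k\le2\alpha+o(1)$. Let $R\to\infty$ and then $\tau\to1$. $\square$

Given $L=2^j$ linear functionals $\psi_\sigma$, their *bisection tree* is the complete binary tree with $L$ leaves in which $\lambda_\nu$ is the sum of the $\psi_\sigma$ in the subtree of the first child minus the corresponding sum for the second. At each step a half with the smaller sum is chosen. Hence
$$\psi_\sigma(y)\le\frac1L\sum_{\sigma'}\psi_{\sigma'}(y)\quad\text{whenever $y$ leads to $\sigma$.}\tag{3.2}$$
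Below, $\mathbf 1_i$ is the $i$th unit vector and $\mathbf 1$ is the vector of ones.

**Lemma 3.4.** *Let $L=2^{k-1}$, and let $K\subset\mathbb R^r$ be a model whose coordinates are split into $2L$ blocks of size $\kappa$. Let $\rho\ge0$ and $\omega>0$. Suppose that on $K$ each block sum is at least $-\rho$ and the total sum is at most $\omega$. Suppose also that $K-K$ contains all $\mathbf 1_i-\mathbf 1_j$. Then*
$$\Gamma_p(k,k)\ge\frac1{2\rho+\omega/L},\qquad\text{and}\qquad\Gamma_p(k,k')\ge\frac1{k'(2\rho+\omega/L)}\quad\text{if }\kappa>k'.$$

*Proof.* Assign two blocks, with sums $a_\sigma$ and $b_\sigma$, to each leaf. Use the bisection tree of $\psi_\sigma=a_\sigma+b_\sigma$, and put $\phi_\sigma=a_\sigma-b_\sigma$. On $K$ we have $|\phi_\sigma|\le2\rho+\psi_\sigma$. By (3.2), we may take $\alpha=2\rho+\omega/L$.

Let $A$ contain a complete path, and let $\Sigma$ be the set of leaves in $A$. If $|A|\le k$, then $A$ is that path and $|\Sigma|=1$. If $|A|\le k'<\kappa$, then $|\Sigma|\le k'$. In both cases every block has a coordinate outside $A$.

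For $\sigma\in\Sigma$, choose such coordinates $i$ and $j$ in its first and second blocks. Let $v\in K-K$ be the average over $\Sigma$ of the vectors $\mathbf 1_i-\mathbf 1_j$. All $\psi_\sigma(v)$ vanish, and $\phi_\sigma(v)=2/|\Sigma|$ for $\sigma\in\Sigma$. Putting $t_\nu=2/|\Sigma|$ at $*$ and at all inner nodes gives a witness of size $2/|\Sigma|$. Now apply Lemma 3.3. $\square$

We can now show that Theorem 2.1 is sharp for the two extreme norms. For these norms, a batch may have to be exponentially large to compete with a sequential rule.

**Theorem 3.5.** *If $p=1$ or $p=\infty$, then $\Gamma_p(k,k)=2^{k-1}$ and $\Gamma_p(k,k')\ge2^{k-1}/k'$ for all $k,k'\ge1$.*

*Proof.* For $p=\infty$, apply Lemma 3.4 to $K=\{y\in[0,1]^r:\sum_iy_i\le1\}$ with $\rho=0$ and $\omega=1$. For $p=1$, take $\rho>0$ and
$$K=\Big\{y:|y|_1\le1+2\rho,\ \sum_iy_i\ge1\Big\}.$$
This set contains the unit vectors, and on it the negative parts of the coordinates add up to at most $\rho$. Apply Lemma 3.4 with $\omega=1+2\rho$ and let $\rho\to0$. The upper bound is Theorem 2.1. $\square$

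For every other value of $p$, the gain is bounded independently of $k$ and $n$.

**Theorem 3.6.** *If $1<p<\infty$, then $B_k\le\frac12(s_p+3)C_k$ for every problem, and*
$$\frac{s_p}2\le\sup_k\Gamma_p(k,k)\le\frac{s_p+3}2.$$
*In particular, $\sup_k\Gamma_p(k,k)\sim p^*/\log p^*$ both as $p\to1$ and as $p\to\infty$.*

*Proof.* Write $s=s_p$ and $\rho=1/(s+2)$. Use Lemma 3.2 with $\theta_1=2$ and $\theta_2=s+1$. For $h\in\mathcal H-c$ we have $-\theta_2\le\Lambda(h)\le\theta_1$. Moreover, $D_1(-\rho h)\le\rho D_1(h)$, and convexity gives $D_2(-\rho h)\le\rho sD_2(h)$. Therefore
$$\Lambda(-\rho h)+D_1(-\rho h)\le\rho\big(\theta_1-2\Lambda(h)\big)\le\theta_1,$$
$$-\Lambda(-\rho h)+D_2(-\rho h)\le\rho\big(s\theta_2+(s+1)\Lambda(h)\big)\le\theta_2.$$
Thus $-\rho h\in\mathcal H-c$. For $h,h'\in\mathcal H-c$ it follows that
$$\frac{h-h'}{s+3}=\frac{\rho}{1+\rho}\,h+\frac1{1+\rho}(-\rho h')\in\mathcal H-c.$$
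The same holds with $h$ and $h'$ interchanged, so Lemma 2.3 applies with $\gamma=(s+3)/2$.

The lower bound is trivial if $s_p=1$. Otherwise take any $1\le s<s_p$, and choose $t\ne0$ with $\Delta_p(t)<\delta:=\Delta_p(-t/s)$. For $r=2^k$ consider the model
$$K=\Big\{y\in\mathbb R^r:\sum_i|1+ty_i|^p\le r+\delta,\ \ t\sum_iy_i\ge0\Big\}.$$
The first constraint says that $\sum_i\Delta_p(ty_i)+pt\sum_iy_i\le\delta$. Hence $y_i\ge-1/s$ and $|\sum_iy_i|\le\delta/(p|t|)$ on $K$. For large $r$ all the points $\mathbf 1_i-\mathbf 1/r$ lie in $K$, because
$$\Delta_p(t-t/r)+(r-1)\Delta_p(-t/r)\longrightarrow\Delta_p(t)<\delta.$$
Apply Lemma 3.4 with $\kappa=1$, $\rho=1/s$ and $\omega=\delta/(p|t|)$. Let $k\to\infty$ and then $s\to s_p$. The asymptotic statement follows from Lemma 3.1. $\square$

## 4. Correction for data error measured with the Euclidean norm

In this section $p=2$, and $c$ is the point of Lemma 3.2 for $\theta_1=\theta_2=1$. Its optimality condition shows that it is a regularization estimator: it minimizes $|Q_Jx-d_J|_2^2+\mu\|x\|^2$ subject to $Q_Ix=d_I$, where $\mu=g_2(c)/g_1(c)$.

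We write $D_i(h)=\|T_ih\|^2$ with bounded linear maps $T_i$, and put
$$F_1=\Lambda+D_1-1,\qquad F_2=-\Lambda+D_2-1,\qquad W=\mathcal H-c=\{h\in V:F_1(h)\le0,\ F_2(h)\le0\}.$$
The next theorem says that one may choose the batch as if $c$ were the true vector.

**Theorem 4.1.** *For all $A\subseteq J$ and $x\in\mathcal H$, we have $w_A(x)\le\sqrt2\,w_A(c)$. In particular, $B_k\le\sqrt2\,C_k$.*

*Proof.* Let $h\ne h'$ be in $W$, with $y=\Lambda(h)\ge y'=\Lambda(h')$. Put $v=h-h'$, $b=y-y'\in[0,2]$ and $a_i=D_i(v)$. By the triangle inequality,
$$\sqrt{a_1}\le\sqrt{1-y}+\sqrt{1-y'},\qquad\sqrt{a_2}\le\sqrt{1+y}+\sqrt{1+y'}.$$
The Cauchy–Schwarz inequality gives
$$\sqrt{1-y}\sqrt{1-y'}+\sqrt{1+y'}\sqrt{1+y}\le\sqrt{(2-b)(2+b)},$$
and also $2\sqrt{4-b^2}+4\sqrt2\,b\le12$. Hence
$$a_1+a_2\le4+2\sqrt{4-b^2}\le\min\{8-b^2/2,\ 16-4\sqrt2\,b\}.\tag{4.1}$$

Put $r_i=\sqrt{b^2+4a_i}$ and
$$m_+=\tfrac12\max\{r_1+b,\ r_2-b\},\qquad m_-=\tfrac12\max\{r_1-b,\ r_2+b\}.$$
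These numbers are positive because $a_1>0$. Solving the two quadratic inequalities shows that $tv\in W$ exactly when $-1/m_-\le t\le1/m_+$. By (4.1), we have $r_i\le4\sqrt2$ and
$$\frac{r_1+r_2}2\le\sqrt{b^2+2(a_1+a_2)}\le4\sqrt2-b.$$
Therefore $m_++m_-\le\max\{r_1,\ r_2,\ b+(r_1+r_2)/2\}\le4\sqrt2$, and
$$\frac1{m_+}+\frac1{m_-}\ge\frac4{m_++m_-}\ge\frac1{\sqrt2}.$$
Lemma 2.3 applies with $\gamma=\sqrt2$. $\square$

Next we allow a larger batch, which we form by sampling from the distribution in Lemma 2.2. The main point is that the sampling error can be large only when averaging has already shortened the interval.

**Theorem 4.2.** *For all $k,N\ge1$, we have $B_{4Nk}\le(1+8/N)\,C_k$.*

*Proof.* Take $\pi$ from Lemma 2.2 and keep only the sets with $\pi_A>0$. For $z=(z_A)\in\prod_A\mathbb R^A$ define
$$\Phi(z)=\sup\Big\{\sum_A\pi_A\langle h_A-h,x_0\rangle:h,h_A\in W,\ Q_A(h_A-h)=z_A\text{ for all }A\Big\}.$$
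This function is concave and bounded above, and $\Phi(0)\le C_k$. It is finite near $0$, since $W$ is a neighborhood of $0$ in $V$ and $Q_A(V)=\mathbb R^A$. Thus it has a supergradient at $0$, which we write as $(\pi_A\eta_A)$. The functionals $\varphi_A(h)=\langle h,x_0\rangle-\eta_A\cdot Q_Ah$ then satisfy
$$\sum_A\pi_A\varphi_A(h_A-h)\le C_k\qquad\text{for all }h,h_A\in W.$$

From now on let $h_A$ maximize $\varphi_A$ on $W$, and put $P_A(h)=\varphi_A(h_A-h)$. On $W$ we have $P_A\ge0$ and $\sum_A\pi_AP_A\le C_k$. Let $h^*$ maximize $\varphi=\sum_A\pi_A\varphi_A$ on $W$, and put $G=\sum_A\pi_AP_A(h^*)\ge0$. For $h,h'\in W$,
$$\varphi(h-h')\le\varphi(h^*-h')=\sum_A\pi_AP_A(h')-G\le C_k-G.\tag{4.2}$$

We now bound the spread of the $\varphi_A$ in terms of $G$. Since $F_i(0)=-1$, the Kuhn–Tucker theorem gives $\mu_{A,i}\ge0$ such that $\varphi_A=\sum_i\mu_{A,i}F_i'(h_A)$ on $V$ and $\mu_{A,i}F_i(h_A)=0$. The $F_i$ are quadratic, so
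$$P_A(h)=\sum_{i=1}^2\mu_{A,i}\big(D_i(h-h_A)-F_i(h)\big).$$
In particular, $\mu_{A,i}\le P_A(0)$ and $\sum_i\mu_{A,i}D_i(h^*-h_A)\le P_A(h^*)$. Put $T=(T_1,T_2)$ and $\xi_A=\big(\mu_{A,i}T_i(h_A-h^*)\big)_{i=1,2}$. Then
$$\varphi_A(h)=\sum_{i=1}^2\mu_{A,i}F_i'(h^*)h+2\langle\xi_A,Th\rangle,\qquad\|\xi_A\|^2\le P_A(0)P_A(h^*).\tag{4.3}$$
By the Cauchy–Schwarz inequality, $\sum_A\pi_A\|\xi_A\|\le\sqrt{C_kG}$.

Consider the polytope of probability vectors that give the same means as $\pi$ to the three quantities $\mu_{A,1}$, $\mu_{A,2}$ and $\|\xi_A\|$. It is cut out of the nonnegative orthant by four equations, so each vertex has at most four nonzero entries. Under each vertex, the mean of $\xi_A$ has norm at most $\sqrt{C_kG}$.

Write $\pi$ as the expectation of a random vertex, and let $\pi'$ be the average of $N$ independent copies. By independence, the expectation of $\|\sum_A(\pi'_A-\pi_A)\xi_A\|^2$ is at most $C_kG/N$. Fix a realization that satisfies this bound. Let $U$ be the union of the sets in its support, so that $|U|\le4Nk$.

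Suppose that $h,h'\in W$ and $Q_Uh=Q_Uh'$. Then $\langle h-h',x_0\rangle=\sum_A\pi'_A\varphi_A(h-h')$. Since $D_1+D_2\le2$ on $W$, we also have $\|T(h-h')\|\le2\sqrt2$. The first term of $\varphi_A$ in (4.3) has the same mean under $\pi$ and $\pi'$. Together with (4.2), this gives
$$\langle h-h',x_0\rangle\le C_k-G+2\sqrt{G\cdot\frac{8C_k}N}\le C_k+\frac{8C_k}N.\qquad\square$$

We end with the main result, which shows that the constant in Theorem 4.1 and the order in Theorem 4.2 are sharp.

**Theorem 4.3.** *For every $k\ge2$, we have $\Gamma_2(k,k)=\sqrt2$. For every integer $N\ge1$,*
$$1+\frac1{2N+1}\le\sup_k\Gamma_2(k,Nk)\le1+\frac{34}N.$$

*Proof.* Theorem 4.1 gives $\Gamma_2(k,Nk)\le\sqrt2$, which is below $1+34/N$ for $N\le50$. For $N\ge51$, Theorem 4.2 gives
$$\Gamma_2(k,Nk)\le1+\frac8{\lfloor N/4\rfloor}\le1+\frac{32}{N-3}\le1+\frac{34}N.$$

Both lower bounds come from the set
$$Z=\{(s,u,z)\in\mathbb R\times\mathbb R^L\times\mathbb R^L:|u|_2^2\le1+s,\ |z|_2^2\le1-s\}.$$
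We first show that Lemma 3.3 may be used with $Z$ in place of $K$, and with sets $A$ consisting of nodes only.

Split $e\in\mathbb R^{(L+1)\kappa}$ into blocks $0,\dots,L$ of size $\kappa$. Let $s$ be the sum of block $0$, and let $z_\sigma$ be $\kappa^{-1/2}$ times the sum of block $\sigma$. Completing squares shows that
$$K=\{(e,u):|e|_2^2\le1-s,\ \ |u|_2^2+\kappa^{-1}|e|_2^2\le1+s\}$$
is a model. The linear map $(e,u)\mapsto(s,u,z)$ sends $K$ into $Z$.

Conversely, fix $0<\tau<1$ and $k'$, and let $\kappa>k'$. Given a point of $\tau Z$ and at most $k'$ coordinates of $e$, take the preimage that vanishes at these coordinates and is constant on the rest of each block. It satisfies $|e|_2^2\le(s^2+\kappa|z|_2^2)/(\kappa-k')$. On $\tau Z$, both inequalities defining $Z$ hold with slack at least $1-\tau$. So all these preimages lie in $K$ when $\kappa$ is large. Hence a witness in $Z$, multiplied by $\tau$, lifts to a witness in $K$ that vanishes at the prescribed coordinates. Letting $\tau\to1$ justifies the use of $Z$.

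For the first assertion take $L=1$. The tree consists of a chain of $k-2$ nodes carrying $0$, then a branching node carrying $s$, and then two leaves carrying $u$ and $z$, in that order. We have $|u|\le1$ when $s\le0$, and $|z|\le1$ when $s\ge0$. So we may take $\alpha=1$. The two complete paths have witnesses of size $2\sqrt2$, given by
$$v=(1,\sqrt2,0)-(1,-\sqrt2,0)\qquad\text{and}\qquad v=(-1,0,\sqrt2)-(-1,0,-\sqrt2),$$
with $t_\nu=2\sqrt2$ at all inner nodes. Thus $\Gamma_2(k,k)\ge\sqrt2$.

For the second assertion take $L=2^j\ge N$, $k>(N+1)j$ and $\eta=1/\sqrt{2N}$. Start with the bisection tree of $\psi_\sigma=u_\sigma-z_\sigma$. Replace each leaf $\sigma$ by a chain of $k-j$ nodes, whose inner nodes carry $0$ and whose last node carries
$$\phi_\sigma=s+\eta(u_\sigma+z_\sigma).$$
On $Z$ we have $u_\sigma^2-1\le s\le1-z_\sigma^2$, and therefore
$$\phi_\sigma=s+2\eta z_\sigma+\eta\psi_\sigma\le1+\eta^2+\eta\psi_\sigma,$$
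$$\phi_\sigma=s+2\eta u_\sigma-\eta\psi_\sigma\ge-1-\eta^2-\eta\psi_\sigma.$$
At a point leading to $\sigma$, (3.2) gives $\psi_\sigma\le(|u|_2+|z|_2)/\sqrt L\le2/\sqrt L$. So we may take $\alpha=1+1/(2N)+2\eta/\sqrt L$.

Let $|A|\le Nk$. Since $(N+1)(k-j)>Nk$, at most $N$ chains lie entirely in $A$. Choose a set $\Sigma$ of exactly $N$ indices that includes those of these chains. Put $\xi=N^{-1/2}\sum_{\sigma\in\Sigma}\mathbf 1_\sigma$ and
$$v=(1,\sqrt2\,\xi,0)-(-1,0,-\sqrt2\,\xi)\in Z-Z.$$
All $\psi_\sigma(v)$ vanish, and $\phi_\sigma(v)=2+2/N$ for $\sigma\in\Sigma$. For each $\sigma\notin\Sigma$, choose a node of its chain outside $A$, and put $t_\nu=\phi_\sigma(v)$ at that node and below it. Everywhere else put $t_\nu=2+2/N$. This is a witness of size $2+2/N$. Applying Lemma 3.3 and letting $L\to\infty$, we obtain
$$\sup_k\Gamma_2(k,Nk)\ge\frac{1+1/N}{1+1/(2N)}=1+\frac1{2N+1}.\qquad\square$$

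## 5. Conclusion

The value of correcting data sequentially is governed by the norm that measures the data error. For the Euclidean norm, a batch chosen at one regularization estimator is within $\sqrt2$ of every sequential rule, and a batch $N$ times larger can be within $1+O(1/N)$. For the $l^1$ and $l^\infty$ norms, every correction after the first can double the advantage of a sequential rule.

The upper bounds in Theorems 2.1, 3.6 and 4.1 only translate and shrink chords, so they remain true when $\langle\cdot,x_0\rangle$ is replaced by a continuous seminorm. In a reproducing kernel Hilbert space with bounded kernel, they therefore also apply to the uniform error of the function learned by the midpoint algorithm. We have not determined the exact value of $\sup_k\Gamma_p(k,k)$ for $p\notin\{1,2,\infty\}$, nor the best coefficient of $1/N$ in Theorem 4.3.
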